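# Sample selection without exclusion or functional form: additivity is the obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection corrections usually rest on an excluded variable or a linear outcome equation. We study a model with neither. The outcome is an unknown function of a scalar unobservable and of unknown, possibly nonlinear, covariate indices, and every covariate may enter both equations. When selection operates through the propensity score, marginal effects are point identified unless the unobservable is additive with an outcome index. Under analyticity or a support condition this criterion is necessary and sufficient, and we derive the identified set when it fails. We then let selection depend on several unobserved indices, which accommodates non-monotone selection and endogenous regressors. For almost every outcome function and a given number of outcome indices, the only obstacle is the same additivity on the selection side. For almost every pair of outcome and selection functions, the numbers of indices need not be known. Closed-form identification formulas yield $\sqrt n$-consistent and asymptotically normal estimators of weighted average effects.

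## 1 Introduction

A regression on a self-selected sample mixes the effect of a covariate on the outcome with its effect on who is observed. The usual way to separate them is a variable that shifts selection alone, and credible variables of this kind are rare. Kim and Lee (2025) replace the excluded variable by a contrast between a linear outcome equation and a nonlinear selection probability. Curvature in the true outcome equation can then be mistaken for selection bias. We show that neither device is needed once the outcome equation is not additive in its unobservable. The additive equation, on which this literature has concentrated, is the exceptional case.

To see why, let $Y^*=r(X)+U$ be observed when $D=1$, as in Heckman (1979), and write $p(x)=P[D=1\mid X=x]$. The selected-sample mean is $r(x)+\lambda(p(x))$. Any function of $p(x)$ can be moved from one term to the other. Now suppose instead that

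$$Y^*=r(X)+e^{r(X)}U. \tag{1.1}$$

Let $\lambda_1(p)$ and $\lambda_2(p)$ be the mean and standard deviation of $U$ among the selected. The observed conditional mean $M(x)$ and standard deviation $S(x)$ satisfy

$$M-\log S=-\log\lambda_2(p)+\{\lambda_1(p)/\lambda_2(p)\}\,S.$$

If $r$ varies on a level set of $p$, the intercept of this line reveals $\lambda_2(p)$, and then $r=\log(S/\lambda_2)$. The argument restricts neither the form of $r$ nor that of $p$. It does use the known form (1.1). Our first result is that this knowledge is unnecessary, and that what matters is the absence of additivity.

Our second result drops the sufficiency of the propensity score. Selection may depend on several indices, none of them observed, and regressors may be endogenous. We show that the conditional distribution of the outcome generically reveals which directions in covariate space are valid instruments and which hold selection fixed. Our third result turns this into a $\sqrt n$-consistent estimator. Together, the results address the two extensions that Kim and Lee leave open: flexible effect heterogeneity and endogenous regressors.

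Semiparametric and nonparametric corrections have mostly relied on exclusion (Chamberlain, 1986; Das et al., 2003; Arellano and Bonhomme, 2017). Lee (2009) and Honoré and Hu (2020) give up exclusion and obtain bounds. Escanciano et al. (2016), Pan and Zhang (2024) and Kim and Lee (2025) combine a linear outcome index with nonlinear selection. Kim (2026) allows several selection indices, but keeps the outcome linear and recovers the indices from observed choice probabilities. Other routes use symmetry (Chen and Zhou, 2010) or tail behaviour (D'Haultfœuille and Maurel, 2013). We use none of these restrictions. In return, we assume that the outcome is monotone in a scalar unobservable, and we impose index sufficiency on a distribution, where Kim and Lee impose it on a mean. The two models are therefore not nested.

Several ideas are borrowed. Vytlacil and Yildiz (2007) and Chen et al. (2022) use weakly separable outcome indices in models with instruments. Our differential restriction is the separability condition of Leontief (1947), in unknown coordinates. That two separable representations force additivity is in the spirit of Gorman (1968). Klein and Vella (2010) identify triangular models through heteroskedasticity, and Ekeland et al. (2004) show that a familiar hedonic specification is a non-generic case of non-identification. Linear independence conditions on derivatives are used to recover latent components by Hyvärinen et al. (2019).

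Section 2 states the model and the identification results. Section 3 develops the estimators, and Section 4 concludes. Proofs are in the appendices.

## 2 The nonseparable selection model

We observe $(X,D,Y)$, where $X\in\mathbb R^d$ and

$$Y^*=m(X,U),\qquad Y=D\cdot Y^*. \tag{2.1}$$

Selection is described by $H(x,u):=P[U\le u,\,D=1\mid X=x]$. We call $(m,H)$ a *structure* if it satisfies the following assumption. Smooth means $C^\infty$, and subscripts on $m,H,\mu,G$ and $F$ denote partial derivatives.

**Assumption 2.1.**

(i) $X$ has a positive density $f$ on an open connected set $\mathcal X$. The functions $m$, $H$ and $p$ are smooth, with $m_u>0$, $H_u>0$ and $\nabla p\ne0$. Each $m(x,\cdot)$ maps $\mathbb R$ onto $\mathbb R$.

(ii) There are integers $\ell,k\ge1$ such that, near each point of $\mathcal X$,

$$m(x,u)=\mu(r(x),u),\qquad H(x,u)=G(q(x),u)$$

for smooth indices $r(x)\in\mathbb R^\ell$ and $q(x)\in\mathbb R^k$. The Jacobian $J$ of $(r,q)$ has rank $\ell+k$.

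(iii) No outcome index is redundant: the functions $\mu_i(r,\cdot)$, $i\le\ell$, are linearly independent at each $r$.

All of $\mu,G,r,q,\ell$ and $k$ are unknown. For the structure that generates the data, we take $r$ and $q$ to be defined on all of $\mathcal X$. Competing structures need only local indices. Letting $u\to\infty$ gives $p(x)=\bar p(q(x))$ for a smooth $\bar p$.

Let $J_r$ and $J_q$ be the two blocks of $J$, and put

$$\mathcal V(x):=\ker J_r(x),\qquad \mathcal W(x):=\ker J_q(x).$$

Directions in $\mathcal V$ leave the outcome function unchanged, and directions in $\mathcal W$ leave selection unchanged. The rank condition says that $\mathcal V+\mathcal W=\mathbb R^d$. Thus some direction acts as an instrument, but it is unknown, may change with $x$, and need not be a coordinate direction. For example, with indices $x'\beta$ and $x'\gamma$, the condition only asks that $\beta$ and $\gamma$ be linearly independent. Some such condition is unavoidable. If $q$ were a function of $r$, a model with the same outcome indices and no selection bias would fit the data.

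The data determine $F(x,y):=P[Y\le y,\,D=1\mid X=x]$, which satisfies

$$F(x,m(x,u))=H(x,u). \tag{2.2}$$

Two structures are *observationally equivalent* if they have the same $F$. The parameter of interest is the marginal effect for a person with covariates $x$ and outcome $y$:

$$\tau(x,y):=\nabla_xm(x,u)\quad\text{at the }u\text{ solving }m(x,u)=y.$$

It does not depend on how $U$ is normalized. Along any path $x(t)$, a person's outcome solves $\dot y=\tau(x,y)'\dot x$. Hence $\tau$ determines every counterfactual map $m(x,u)\mapsto m(x^*,u)$.

The following property governs identification.

**Definition 2.1.** Let $\Phi$ be $\mu$ or $G$, and let $\Omega$ be a nonempty open set of index values. Let $\mathcal A(\Phi,\Omega)$ be the vector space of functions $\eta$ such that, for each $z\in\Omega$, some vector $b(z)$ satisfies

$$\eta(u)\,\Phi_u(z,u)=b(z)'\nabla_z\Phi(z,u)\quad\text{for all }u. \tag{2.3}$$

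When $\Phi=G$, we also require $b(z)'\nabla\bar p(z)=0$. We call $\Phi$ *additive* on $\Omega$ if $\mathcal A(\Phi,\Omega)\neq\{0\}$, and *nowhere additive* if it is additive on no such set.

To interpret the definition, suppose that the indices are not redundant and $\eta\ne0$. Then $b$ is smooth and never zero, so a local change of index coordinates makes it the first unit vector. Where $\eta(u)\ne0$, equation (2.3) says that locally

$$\Phi(z,u)=\Psi\big(z_1+g(u),z_2,z_3,\dots\big),\qquad dg/du=1/\eta.$$

One index and the unobservable are then perfect substitutes. With one outcome index, this is the transformation model. By contrast, $\mu(r,u)=r+\varsigma(r)u$ with $\varsigma>0$ is nowhere additive unless $\varsigma$ is affine on some interval.

### 2.1 Selection through the propensity score

We call $(m,H)$ a *propensity structure* if $q=p$ and $H(x,u)=G(p(x),u)$ throughout $\mathcal X$. The standard example is threshold crossing, $D=\mathbb 1[V\le p(X)]$ with $(U,V)$ independent of $X$.

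**Proposition 2.1.** *Let the data be generated by a propensity structure, and write $\mathcal A:=\mathcal A(\mu,r(\mathcal X))$.*

*(a) If $\mu$ is nowhere additive, then $\tau$ is identified among all propensity structures, whatever their number of outcome indices.*

*(b) For every smooth curve $t\mapsto\eta_t\in\mathcal A$ on $p(\mathcal X)$, an observationally equivalent propensity structure with the same $\ell$ has marginal effect*

$$\tilde\tau(x,y)=\tau(x,y)+m_u(x,u)\,\eta_{p(x)}(u)\,\nabla p(x),\qquad y=m(x,u). \tag{2.4}$$

*(c) Suppose that $\mu$ is real analytic, or that the range of $(r,p)$ is a product set. Then the functions (2.4) form the identified set. In particular, $\tau$ is identified if and only if $\mu$ is not additive on $r(\mathcal X)$. If $\mu$ is real analytic, $\dim\mathcal A\le\min(\ell,3)$.*

Part (a) allows a linear probit selection equation and an arbitrarily short range of propensity scores. By part (c), in the analytic case the data leave at most three scalar functions of the propensity score undetermined, however many indices the outcome has.

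For $\mu(r,u)=r+u$, the space $\mathcal A$ consists of the constants, and (2.4) reduces to $\nabla\{r+h(p)\}$ with $h$ arbitrary. Requiring a linear outcome forces $h(p(x))$ to be affine in $x$. The nonlinearity conditions of Kim and Lee (2025) then force $h$ to be constant. Their functional form restriction thus removes an ambiguity that additivity creates.

**Remark 2.1.** (Threshold crossing) Part (a) remains true if we restrict attention to threshold crossing models. Non-identification also survives this restriction if some nonzero $\eta\in\mathcal A$ satisfies $|\partial_u(\eta G_u)|\le C\,G_{pu}$ for all $u$ on an interval of propensity scores. Appendix A gives the construction. Without such a bound, density inequalities of the kind used by Honoré and Hu (2020) can shrink the identified set.

The variable of interest is often binary. Its effect can be left unrestricted.

**Proposition 2.2.** *Let $Z\in\{0,1\}$ satisfy $0<P[Z=1\mid X]<1$. Suppose that $Y^*=m^Z(X,U)$ and $P[U\le u,D=1\mid X,Z]=G(p^Z(X),u)$. Let the arm $Z=0$ satisfy the conditions of Proposition 2.1(a), and let each $m^1(x,\cdot)$ be an increasing bijection of $\mathbb R$. Then the map $m^0(x,u)\mapsto m^1(x,u)$ is identified for almost every $x$ with $p^1(x)\in p^0(\mathcal X)$.*

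This is a counterfactual mapping in the sense of Vuong and Xu (2017). Under threshold crossing with $p^1\ge p^0$, the untreated selected individuals are the always-observed. Averaging the implied individual effect over them point identifies, at these $x$, the effect that Lee (2009) bounds.

### 2.2 Unobserved selection indices

The propensity score is generally insufficient when selection has several margins. For example, employment may require both an application and an offer, with only the final result recorded:

$$D=\mathbb 1[V_1\le q_1(X)]\cdot\mathbb 1[V_2\le q_2(X)].$$

If $(U,V_1,V_2)$ is independent of $X$, then $H$ has two indices, and neither is observed.

Endogeneity has the same form. Suppose $D=\mathbb 1[V\le q_1(X)]$ and $X_1=g(X_{-1},\varepsilon)$, where $g$ is strictly increasing in $\varepsilon$ and $(U,V,\varepsilon)$ is independent of $X_{-1}$. The second index is then the value of $\varepsilon$ implied by $x$.

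For general $q$, define the following functions of $u$:

$$a_i:=\frac{\mu_i}{\mu_u},\qquad s_j:=-\frac{G_j}{G_u},\qquad c_{ij}:=s_j\,\partial_ua_i-a_i\,\partial_us_j.$$

The first two express a change in an index as an equivalent displacement of $U$. The third is their Lie bracket, which measures the failure of the two displacements to commute. Write $\partial_ja_i=\partial a_i/\partial r_j$ and $\partial_is_j=\partial s_j/\partial q_i$. Let $\mathcal S$ be the span of all the $s_j$ and $\partial_is_j$.

**Assumption 2.2.** At each $x$, the functions $s_1,\dots,s_k$ are linearly independent. No nontrivial linear combination of the $\ell+\ell^2+\ell k$ functions $a_i$, $\partial_ja_i$ and $c_{ij}$ belongs to $\mathcal S$.

**Assumption 2.3.** At each $x$, the $k+k^2$ functions $s_j$ and $\partial_is_j$ are linearly independent.

The first sentence of Assumption 2.2 only removes redundant selection indices. Proposition 2.4 shows that the other requirements are generic. Neither assumption is imposed on competing structures.

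**Proposition 2.3.** *Let the true structure satisfy Assumption 2.2.*

*(a) Every observationally equivalent structure has $\tilde{\mathcal V}(x)\subset\mathcal V(x)$ for all $x$. Hence $\ell$ is the smallest number of outcome indices compatible with the data, and every equivalent structure attaining it has the true instrument directions.*

*(b) Among structures with at most $\ell$ outcome indices, $\tau$ is identified if $G$ is nowhere additive, and is not identified if $G$ is additive on $q(\mathcal X)$. If $G$ and $\bar p$ are real analytic, one of these two cases holds.*

*(c) If Assumption 2.3 also holds, then $\tau$ is identified among all structures, whatever their numbers of outcome and selection indices.*

The proof starts from the observable slope of the level sets of $F$:

$$\xi(x,y):=-\frac{\nabla_xF(x,y)}{F_y(x,y)}=\underbrace{\mu_u\sum_ia_i\nabla r_i}_{\tau}+\underbrace{\mu_u\sum_js_j\nabla q_j}_{\text{selection bias}}. \tag{2.5}$$

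At fixed $y$, the effect $\mu_ua_i$ of an outcome index does not respond to a selection index. The bias $\mu_us_j$ from a selection index does respond to an outcome index, at the rate $\mu_uc_{ij}$. This asymmetry distinguishes the two sets of indices.

Part (c) uses the requirement $\ell\ge1$, that the covariates have some effect on the outcome. Without it, all variation in $F$ could be attributed to selection.

**Proposition 2.4.** *Fix the indices $r,q$ and a compact set $K\subset\mathcal X$.*

*(a) Fix any $G$ for which $s_1,\dots,s_k$ are linearly independent at each $x\in K$. There is a finite-dimensional space of smooth compactly supported functions with the following property. For every $\mu$ and Lebesgue-almost every sufficiently small $\delta$ in that space, $(\mu+\delta,G)$ satisfies Assumption 2.2 at every $x\in K$.*

*(b) There is also such a space for which, for every $G$ and almost every sufficiently small $\delta$, the function $G+\delta$ satisfies Assumption 2.3 at every $x\in K$.*

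This is a local version of "almost every" in the sense of Hunt et al. (1992). Part (a) requires nothing generic of the selection mechanism. The perturbations in part (b) leave $p$ unchanged. They also preserve a joint distribution function with positive continuous density, so the conclusion holds within the class of multiple-hurdle models.

**Remark 2.2.** (Linear outcomes) Assumption 2.2 fails when $m(x,u)=x'\beta+u$, but (2.5) remains informative, since $\xi=\beta+\sum_js_j\nabla q_j$. If $1,s_1,\dots,s_k$ are linearly independent, the differences $\xi(x,y)-\xi(x,y^*)$ span the same space as the $\nabla q_j(x)$. A linear competitor with at most $k$ selection indices must share this span, and its slope differs from $\beta$ by an element of it. So $\beta$ is identified among such competitors if these spans have trivial intersection over $x$. This extends the nonlinearity arguments of Kim and Lee (2025) and Kim (2026) to unobserved indices.

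## 3 The estimators

We first find an observable matrix $P(x)$ such that $\tau=P\xi$. Fix a compact set $K\subset\mathcal X$ that is the closure of its interior, a compact interval $I$, and a smooth probability density $\omega$ supported in the interior of $I$. Write $\langle g\rangle:=\int g(y)\,\omega(y)\,dy$. For a matrix $A$, let $A^+$ be its Moore–Penrose inverse and $\Pi[A]:=AA^+$ the projector onto its column space.

For $g(x,y)\in\mathbb R^d$, define the $d\times d$ matrix $R[g]$ by

$$R[g]_{\alpha\beta}:=\frac{\partial g_\beta}{\partial x_\alpha}-\Big\langle\frac{\partial g_\beta}{\partial x_\alpha}\,g'\Big\rangle\langle gg'\rangle^+g.$$

Its entries are the residuals from regressing the derivatives of $g$ on $g$, across $y$ at fixed $x$.

**Case I (propensity structures).** Put $Q:=I_d-\Pi[\nabla p]$ and $R:=R[Q\xi]$, and set

$$P:=\big(Q\,\Pi[\langle RR'\rangle]\big)^+Q. \tag{3.1}$$

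**Case II (unobserved selection indices).** Put $R:=R[\xi]$, $\Pi_1:=\Pi[\langle\xi\xi'\rangle]$, and

$$\Lambda:=\Pi_1\otimes\Pi_1-\Pi\big[\langle\operatorname{vec}R\,(\operatorname{vec}R)'\rangle\big].$$

Index the rows and columns of $\Lambda$ by the entries $(\alpha,\beta)$ of $R$, and define $\Gamma_{\alpha\alpha^*}:=\sum_\beta\Lambda_{(\alpha,\beta),(\alpha^*,\beta)}$. Set

$$\Pi_2:=\Pi[\Gamma],\qquad \Pi_3:=\Pi\big[\nabla p\nabla p'+\langle R'\Pi_2R\rangle\big],\qquad P:=I_d-(\Pi_2\Pi_3)^+\Pi_2. \tag{3.2}$$

Here $\Pi_2$ recovers the instrument directions, and $\Pi_3$ recovers the span of the gradients of the selection indices.

**Assumption 3.1.** One of the following holds throughout $K$, with functions of $u$ restricted to $\{u:\omega(m(x,u))>0\}$.

(I) The structure is a propensity structure, and the $a_i$ are linearly independent. No nonzero $e\in\mathbb R^\ell$ has $\sum_ie_i\partial_ja_i\in\operatorname{span}\{a_1,\dots,a_\ell\}$ for every $j$.

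(II) Assumption 2.2 holds, and $\dim\mathcal S$ is constant on $K$. No nonzero $e\in\mathbb R^k$ with $e'\nabla\bar p=0$ has $\sum_je_j\partial_is_j\in\operatorname{span}\{s_1,\dots,s_k\}$ for every $i$.

These conditions ask little beyond Section 2. With $\ell=1$ and $u$ unrestricted, (I) fails on an interval of $r$ only if $a_1$ factors there into a function of $r$ times a function of $u$. That is additivity. So (I) holds on an open dense set whenever Proposition 2.1(a) applies. Condition (II) follows from Assumptions 2.2 and 2.3, and its last part is vacuous when $k=1$.

When (I), or Assumptions 2.2 and 2.3, hold on $K$ with $u$ unrestricted, any $\omega$ that is positive on a long enough interval will do. The reason is that linear independence is witnessed by finitely many values of $u$ and persists at nearby $x$.

**Proposition 3.1.** *Under Assumptions 2.1 and 3.1, $\tau(x,y)=P(x)\xi(x,y)$ for all $x\in K$ and all $y$, with $P$ given by (3.1) in Case I and by (3.2) in Case II. Every matrix to which $\Pi[\cdot]$ or $(\cdot)^+$ is applied has constant rank on $K$.*

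Let $\phi(x,y)$ be a known smooth weight supported in the interior of $K\times I$. By Proposition 3.1, the weighted average effect in the selected population is

$$\theta_0:=E[D\,\phi(X,Y)\,\tau(X,Y)]=-\iint\phi(x,y)\,P(x)\nabla_xF(x,y)\,f(x)\,dy\,dx. \tag{3.3}$$

The right side is a functional $\Theta(\gamma_0)$ of $\gamma_0:=(f,fp,fF)'$. We estimate it in two steps, neither of which uses $\ell$ or $k$.

**Step 1.** Let $W_i(y):=(1,\,D_i,\,D_i\mathbb 1[Y_i\le y])'$. For a kernel $\kappa$, put $\kappa_h(t):=\kappa(t/h)/h$. Compute $\hat\gamma:=n^{-1}\sum_i\hat\gamma_i$, where

$$\hat\gamma_i(x,y):=\prod_{\alpha=1}^d\kappa_h(x_\alpha-X_{i\alpha})\int\kappa_h(y-t)\,W_i(t)\,dt.$$

**Step 2.** Insert $\hat\gamma$ in (3.1) or (3.2). Whenever $\Pi[\cdot]$ or $(\cdot)^+$ is applied, first set singular values below $n^{-1/4}$ to zero. Let $\hat\tau:=\hat P\hat\xi$ and $\hat\theta:=\Theta(\hat\gamma)$.

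For standard errors we follow Newey (1994). Let $\hat\psi_i$ be the derivative of $\Theta(\hat\gamma+\epsilon\hat\gamma_i)$ at $\epsilon=0$, holding the numbers of retained singular values fixed. Let $\hat\Sigma$ be the sample covariance matrix of the $\hat\psi_i$.

**Assumption 3.2.** (i) The sample is i.i.d., and $f$ is smooth. (ii) The kernel $\kappa$ is smooth, compactly supported and of order $N>d+4$. (iii) $nh^{2N}\to0$ and $nh^{2d+8}/(\log n)^2\to\infty$.

**Proposition 3.2.** *Under Assumptions 2.1, 3.1 and 3.2, $\sup_{K\times I}\|\hat\tau-\tau\|=o_p(n^{-1/4})$. Moreover, there are bounded i.i.d. vectors $\psi_i$, given in (B.3), such that*

$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_i-E\psi_i)+o_p(1)\ \to_d\ \mathcal N(0,\Sigma),$$

*where $\Sigma:=\operatorname{Var}(\psi_i)$, and $\hat\Sigma\to_p\Sigma$.*

**Remark 3.1.** (Checking non-additivity) Consider a propensity structure in which the $a_i$ are linearly independent on the window defined by $\omega$. The proof of Proposition 3.1 shows that condition (I) holds at $x$ exactly when the observable matrices $\langle RR'\rangle$ and $\langle Q\xi\xi'Q\rangle$ have equal rank. Their common rank is then $\ell$.

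## 4 Concluding remarks

In index models of selection, the need for an excluded variable or a linear outcome equation comes from additivity. When an outcome index and the unobservable are perfect substitutes, selection can imitate a covariate effect. Otherwise, a selection effect that operates through the propensity score can be told apart from a covariate effect. The same separation is generically possible when selection has several unobserved margins.

The results have limits. They require at least $\ell+k$ continuous covariates and a scalar outcome unobservable. They identify effects at each outcome level, but not the outcome distribution of people who are never selected. The limit theory is pointwise, and precision should be expected to deteriorate near an additive model. We have not studied efficiency or finite-sample performance. Inference that remains valid near additivity is a natural next step.

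## References

Arellano, M. and S. Bonhomme (2017). Quantile selection models with an application to understanding changes in wage inequality. *Econometrica* 85, 1–28.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–48.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32, 189–218.

Chen, S., S. Khan and X. Tang (2022). Endogeneity in weakly separable models without monotonicity. arXiv:2208.05047.

Chen, S. and Y. Zhou (2010). Semiparametric and nonparametric estimation of sample selection models under symmetry. *Journal of Econometrics* 157, 143–50.

Das, M., W. K. Newey and F. Vella (2003). Nonparametric estimation of sample selection models. *Review of Economic Studies* 70, 33–58.

D'Haultfœuille, X. and A. Maurel (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29, 213–24.

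Ekeland, I., J. J. Heckman and L. Nesheim (2004). Identification and estimation of hedonic models. *Journal of Political Economy* 112, S60–S109.

Escanciano, J. C., D. Jacho-Chávez and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics* 7, 561–89.

Gorman, W. M. (1968). The structure of utility functions. *Review of Economic Studies* 35, 367–90.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47, 153–61.

Honoré, B. E. and L. Hu (2020). Selection without exclusion. *Econometrica* 88, 1007–29.

Hunt, B. R., T. Sauer and J. A. Yorke (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society* 27, 217–38.

Hyvärinen, A., H. Sasaki and R. E. Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *Proceedings of AISTATS*.

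Kim, D. (2026). Identification and estimation of semiparametric multilayered sample selection models. arXiv:2605.25519.

Kim, D. and Y. J. Lee (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353, version of July 2026.

Klein, R. and F. Vella (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. *Journal of Econometrics* 154, 154–64.

Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–102.

Leontief, W. (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica* 15, 361–73.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10, 233–53.

Olver, P. J. (1995). *Equivalence, Invariants, and Symmetry*. Cambridge University Press.

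Pan, Z. and Y. Zhang (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.

Vuong, Q. and H. Xu (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics* 8, 589–610.

Vytlacil, E. and N. Yildiz (2007). Dummy endogenous variables in weakly separable models. *Econometrica* 75, 757–79.

## Appendix A. Proofs for Section 2

Given two structures, put $T(x,\cdot):=m(x,\cdot)^{-1}\circ\tilde m(x,\cdot)$. This is a smooth family of increasing diffeomorphisms of $\mathbb R$. By (2.2), the structures are observationally equivalent if and only if

$$\tilde m(x,u)=m(x,T(x,u)),\qquad\tilde H(x,u)=H(x,T(x,u)). \tag{A.1}$$

Differentiating the first equation gives, at $y=\tilde m(x,u)$,

$$\tilde\tau(x,y)=\tau(x,y)+m_u(x,T(x,u))\,\nabla_xT(x,u). \tag{A.2}$$

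In the next two lemmas, $\Phi$ is $\mu$ or $G$, and its index derivatives are linearly independent at each $z\in\Omega$. The vector $b(z)$ in (2.3) is then unique and linear in $\eta$. It is smooth in $z$ by Cramer's rule, applied locally at finitely many values of $u$. Evaluating (2.3) at one $z$ shows that every $\eta\in\mathcal A(\Phi,\Omega)$ is smooth and that $\dim\mathcal A(\Phi,\Omega)\le\dim z$.

**Lemma A.1.** *Let $t\mapsto\eta_t\in\mathcal A(\Phi,\Omega)$ be smooth on an open interval containing $t_0$. The equation*

$$\partial_tT(t,u)=\eta_t(T(t,u)),\qquad T(t_0,u)=u,$$

*has a solution on the whole interval, and each $T(t,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Near any $(z_1,t_1)$, there is a smooth $\rho$ with $\rho(z,t_1)=z$ and*

$$\Phi(z,T(t,u))=\Phi(\rho(z,t),T(t_1,u))\quad\text{for all }u. \tag{A.3}$$

*Proof.* Let $b_t$ correspond to $\eta_t$, and let $z(t)$ solve $\dot z=-b_t(z)$ near $t_1$. The range of $\Phi(z(t),\cdot)$ does not depend on $t$. For $\mu$ it is $\mathbb R$. For $G$ it is $(0,\bar p(z(t)))$, and $b_t'\nabla\bar p=0$.

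For every $u_1$, we can therefore define $u(t)$ by $\Phi(z(t),u(t))=\Phi(z(t_1),u_1)$. Differentiating and using (2.3) gives $\dot u=\eta_t(u)$. So all solutions exist on a common neighbourhood of $t_1$, and the solution maps there are increasing diffeomorphisms of $\mathbb R$. Finitely many such neighbourhoods cover any compact time interval, which proves the first claim.

Finally, let $\rho(z,t)$ be the position at time $t_1$ of the solution that passes through $z$ at time $t$. Since $\Phi(z(t),T(t,u))$ is constant in $t$, (A.3) follows. ∎

**Lemma A.2.** *Let $\Omega$ be connected and $\Phi$ real analytic. If $\Phi=G$, let $\bar p$ be real analytic too. Then $\mathcal A(\Phi,\Omega_0)=\mathcal A(\Phi,\Omega)$ for every nonempty open $\Omega_0\subset\Omega$.*

*Proof.* Take $\eta\in\mathcal A(\Phi,\Omega_0)$ and any $1+\dim z$ points $u_l$. The determinant with rows $\big(\eta(u_l)\Phi_u(z,u_l),\nabla_z\Phi(z,u_l)'\big)$ is analytic in $z$ and vanishes on $\Omega_0$. It therefore vanishes on $\Omega$. As the index derivatives are linearly independent, (2.3) holds throughout $\Omega$. By Cramer's rule $b$ is analytic, so $b'\nabla\bar p=0$ also extends. The reverse inclusion is immediate. ∎

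**Proof of Proposition 2.1.** (a) Consider an equivalent propensity structure. By (A.1),

$$T(x,\cdot)=G(p(x),\cdot)^{-1}\circ\tilde G(p(x),\cdot).$$

Thus $T$ depends on $x$ only through $p(x)$, and we write it as $T(t,u)$. It is smooth in $(t,u)$ because $\nabla p\ne0$. Define $\eta_t:=\partial_tT(t,\cdot)\circ T(t,\cdot)^{-1}$. Then (A.2) is exactly (2.4).

The rank condition for the competing structure gives, at each $x$, a vector $v\in\tilde{\mathcal V}(x)$ with $v'\nabla p=1$. Since $v'\tilde\tau=0$, equation (2.4) yields

$$\eta_{p(x)}(u)\,\mu_u(r(x),u)=-(J_rv)'\nabla_r\mu(r(x),u)\quad\text{for all }u.$$

Hence $\eta_t\in\mathcal A(\mu,\Omega_t)$, where $\Omega_t:=\{r(x):p(x)=t\}$. This set is open because $(r,p)$ is a submersion. If $\mu$ is nowhere additive, every $\eta_t$ is zero and $\tilde\tau=\tau$.

(b) Take $T$ from Lemma A.1, and define

$$\tilde m(x,u):=\mu(r(x),T(p(x),u)),\qquad\tilde G(t,u):=G(t,T(t,u)).$$

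Assumption 2.1(i), (A.1) and (2.4) hold by construction. Near any $x_1$, put $t_1:=p(x_1)$ and $\tilde r:=\rho(r,p)$. By (A.3), $\tilde m(x,u)=\mu(\tilde r(x),T(t_1,u))$, so $\tilde m$ has $\ell$ non-redundant indices. The map $(r,p)\mapsto(\tilde r,p)$ is a local diffeomorphism because $\rho(\cdot,t_1)$ is the identity. The rank condition follows.

(c) If the range of $(r,p)$ is a product, then $\Omega_t=r(\mathcal X)$. If $\mu$ is analytic, Lemma A.2 applies. In either case, the curve $\eta_t$ found in (a) lies in $\mathcal A$. Together with (b), this gives the identified set.

The bound of three is Lie's bound for vector fields on a line (see Olver, 1995). We include the argument. Equation (2.3) says that the vector field $\eta\partial_u-b'\nabla_r$ annihilates $\mu$. So does the commutator of two such fields. Hence $\mathcal A$ is closed under $[\eta,\zeta]:=\eta\,\partial_u\zeta-\zeta\,\partial_u\eta$.

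Let $j:=\dim\mathcal A\ge2$. The elements of $\mathcal A$ are analytic, so the Wronskian of a basis is nonzero at some $u_0$. The orders of vanishing at $u_0$ of nonzero elements are then exactly $0,\dots,j-1$. The bracket of elements of orders $j-2$ and $j-1$ has order exactly $2j-4$. Thus $2j-4\le j-1$, or $j\le3$. ∎

**Proof of Remark 2.1.** Choose a nonzero smooth $h$, compactly supported in the stated interval, with $|\dot h|\le1/C$. Apply part (b) with $\eta_t=\dot h(t)\eta$ and with $t_0$ such that $h(t_0)=0$. Then $T(t,\cdot)$ is the flow of $\eta$ for time $h(t)$, so $\tilde G=G$ outside the support of $h$. Also,

$$\tilde G_{pu}(t,u)=\{G_{pu}+\dot h(t)\,\partial_u(\eta G_u)\}(t,T(t,u))\;\partial_uT(t,u)\ge0.$$

The limits as $u\to\pm\infty$ are unchanged. Hence $\tilde G$ is a joint distribution function with the same margins as $G$. It defines an equivalent threshold crossing model with $\tilde\tau\ne\tau$. ∎

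**Proof of Proposition 2.2.** Choose $x^*$ with $p^0(x^*)=p^1(x)$. Let $F^0$ and $F^1$ be the observed sub-distribution functions of the two arms. Then

$$F^1(x,m^1(x,u))=G(p^1(x),u)=F^0(x^*,m^0(x^*,u)).$$

Since $F^1(x,\cdot)$ is strictly increasing, the map $m^0(x^*,u)\mapsto m^1(x,u)$ is identified. Proposition 2.1(a) and the connectedness of $\mathcal X$ identify $m^0(x,u)\mapsto m^0(x^*,u)$. Composing the two maps proves the claim. ∎

For the remaining proofs, let $\mathcal L(x)$ be the span of the components of $\xi(x,\cdot)$. Let $M$ be the matrix with entries $M_{\alpha\beta}:=\partial\xi_\beta/\partial x_\alpha$. Both are determined by the data.

**Lemma A.3.** *In any structure, (2.5) holds, and $\mathcal L(x)$ is spanned by the functions $\mu_ua_i$ and $\mu_us_j$, evaluated at $y=m(x,u)$. For $v,w\in\mathbb R^d$, modulo $\mathcal L(x)$,*

$$v'Mw\equiv\mu_u\Big\{\sum_{i,j}(J_rv)_i(J_rw)_j\,\partial_ja_i+\sum_{i,j}(J_rv)_i(J_qw)_j\,c_{ij}+\sum_{i,j}(J_qv)_i(J_qw)_j\,\partial_is_j\Big\}. \tag{A.4}$$

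*In particular, $v'Mw\in\mathcal L(x)$ whenever $v\in\mathcal V(x)$ and $w\in\mathcal W(x)$.*

*Proof.* Differentiating (2.2) gives $F_y\,m_u=H_u$ and $\nabla_xF+F_y\nabla_xm=\nabla_xH$. These imply (2.5). Thus $\xi=J'\bar\xi$, where $\bar\xi(r,q,y)$ has components $\mu_ua_i$ and $\mu_us_j$. Since $J$ has full row rank, these components span $\mathcal L(x)$.

When $\xi$ is differentiated, the terms containing derivatives of $J$ lie in $\mathcal L(x)$. It remains to differentiate $\bar\xi$ at fixed $y$. For a derivative in $q$, holding $y$ fixed is the same as holding $u$ fixed, so

$$\partial_{q_i}(\mu_ua_j)=0,\qquad\partial_{q_i}(\mu_us_j)=\mu_u\,\partial_is_j.$$

A derivative in $r_i$ at fixed $y$ acts on functions of $(r,q,u)$ as $\partial_{r_i}-a_i\partial_u$. Therefore

$$(\partial_{r_i}-a_i\partial_u)\mu_j=\mu_{ij}-\mu_i\mu_{ju}/\mu_u=\mu_u\,\partial_ja_i,$$

$$(\partial_{r_i}-a_i\partial_u)(\mu_us_j)=(\mu_{iu}-a_i\mu_{uu})s_j-\mu_ua_i\,\partial_us_j=\mu_uc_{ij}.$$

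The chain rule gives (A.4). ∎

**Proof of Proposition 2.3.** (a) Fix $x$, and choose $w\in\tilde{\mathcal W}(x)$ with $\tilde J_rw\neq0$. By Assumption 2.1(iii) for the competing structure, $w'\xi(x,\cdot)=w'\tilde\tau(x,\cdot)$ is not identically zero. Since $\xi=J'\bar\xi$, it follows that $Jw\ne0$.

Let $v\in\tilde{\mathcal V}(x)$. Lemma A.3, applied to the competing structure, gives $v'Mw\in\mathcal L(x)$. Now apply (A.4) to the true structure. Assumption 2.2 implies

$$(J_rv)(J_rw)'=0,\qquad(J_rv)(J_qw)'=0.$$

As $Jw\ne0$, we have $J_rv=0$. Hence $\tilde{\mathcal V}\subset\mathcal V$ and $\tilde\ell\ge\ell$, and the two spaces coincide when $\tilde\ell=\ell$.

(b) Suppose that an equivalent structure has $\tilde\ell\le\ell$, so that $\tilde{\mathcal V}=\mathcal V$. Complete $(r,q)$ to local coordinates, and work in a coordinate box with $q$-side $\Omega$. The derivative of $\tilde m$ along $\ker J_r$ is zero. Thus $\tilde m$, and hence $T$, depends on $x$ only through $r$ in this box. By (A.1),

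$$\tilde H(x,u)=G(q,T(r,u)).$$

At each point of the box, $\mathcal V+\tilde{\mathcal W}=\mathbb R^d$. So we can choose $w\in\tilde{\mathcal W}$ for which $J_rw$ is the $i$th unit vector. The derivatives of $\tilde H$ and $p$ along $w$ vanish, which gives

$$G_u\,\partial_{r_i}T=-(J_qw)'\nabla_qG,\qquad(J_qw)'\nabla\bar p=0,$$

with the derivatives of $G$ evaluated at $(q,T(r,u))$. For fixed $r$, this holds at every $q\in\Omega$. Hence $\partial_{r_i}T(r,\cdot)\circ T(r,\cdot)^{-1}\in\mathcal A(G,\Omega)$. If $G$ is nowhere additive, then $\nabla_xT=0$, and $\tilde\tau=\tau$ by (A.2).

Conversely, let $0\ne\eta\in\mathcal A(G,q(\mathcal X))$. Take $T$ from Lemma A.1 with $\eta_t=\eta$, and set

$$\tilde m(x,u):=\mu(r,T(r_1,u)),\qquad\tilde H(x,u):=G(q,T(r_1,u)).$$

This pair satisfies (A.1) and Assumption 2.1(i). By (A.3), $\tilde H$ has the local indices $\tilde q:=\rho(q,r_1)$, and $(r,\tilde q)$ has full rank. The index derivatives of the new outcome function are $\mu_u(a_i+\mathbb 1[i=1]\eta)$, evaluated at $(r,T(r_1,u))$. They are linearly independent by Assumption 2.2, since $\eta=-\sum_jb_js_j\in\mathcal S$. We have thus constructed an equivalent structure with $\ell$ outcome indices. By (A.2), $\tilde\tau-\tau=\mu_u\eta\nabla r_1$, which is not identically zero.

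The last claim of (b) follows from Lemma A.2.

(c) The derivative of $p$ vanishes along $\tilde{\mathcal W}$, while $\nabla p\ne0$. So some $v\in\tilde{\mathcal V}$ has $v'\nabla p\ne0$, and hence $J_qv\ne0$. By (a), $J_rv=0$. For every $w\in\tilde{\mathcal W}$, Lemma A.3 and Assumptions 2.2 and 2.3 now give $(J_qv)(J_qw)'=0$. Thus $\tilde{\mathcal W}\subset\mathcal W$.

It follows that $w'\tilde\tau=w'\xi=w'\tau$ for $w\in\tilde{\mathcal W}$. By (a), $v'\tilde\tau=0=v'\tau$ for $v\in\tilde{\mathcal V}$. These two spaces span $\mathbb R^d$, so $\tilde\tau=\tau$. ∎

**Proof of Proposition 2.4.** We use the following consequence of Carbery and Wright (2001, Theorem 2). Let $\vartheta$ be uniform on a fixed cube. There is a constant $C$ such that every polynomial $\pi$ of degree at most two, with coefficient norm one, satisfies

$$P[\,|\pi(\vartheta)|\le\epsilon\,]\le C\epsilon^{1/2}\quad\text{for all }\epsilon>0. \tag{A.5}$$

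(a) A failure of Assumption 2.2 at $x\in K$ is an identity in $u$ of the form

$$\sum_i\alpha_ia_i+\sum_{i,j}A_{ij}\partial_ja_i+\sum_{i,j}B_{ij}c_{ij}=g,\qquad g\in\mathcal S,\quad(\alpha,A,B)\ne0.$$

Collect $x,\alpha,A,B$ and the $k+k^2$ coefficients of $g$ in a vector $\lambda\in\mathbb R^\nu$. After multiplication by $\mu_u^2$, the identity reads

$$\sum_i\alpha_i\mu_u\mu_i+\sum_{i,j}A_{ij}(\mu_u\mu_{ij}-\mu_i\mu_{ju})+\sum_{i,j}B_{ij}\{(\mu_u\mu_{iu}-\mu_i\mu_{uu})s_j-\mu_u\mu_i\partial_us_j\}-\mu_u^2g=0. \tag{A.6}$$

For each $x\in K$ and unit vector $e\in\mathbb R^k$, the function $\sum_je_js_j(q(x),\cdot)$ is nonzero on an open set. By compactness, there are distinct points $u_1,\dots,u_L$ such that each of these functions is nonzero at $2\nu+1$ or more of them.

Take smooth functions $\chi_l(r,u)$ with disjoint compact supports, with $\chi_l=1$ near $r(K)\times\{u_l\}$. Define

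$$\delta_\vartheta(r,u):=\sum_{l=1}^L\chi_l(r,u)\{\vartheta_{l1}'r+(u-u_l)(\vartheta_{l2}'r+\vartheta_{l3})\}.$$

Let the blocks $\vartheta_l\in\mathbb R^{2\ell+1}$ be independent and uniform on a cube centred at zero, small enough that $\partial_u(\mu+\delta_\vartheta)>0$.

Replace $\mu$ by $\mu+\delta_\vartheta$. At $(r(x),u_l)$, the values of $\mu_{ij}$ and $\mu_{uu}$ do not change. The vector $(\mu_u,(\mu_i)_i,(\mu_{iu})_i)$ is an invertible affine function of $\vartheta_l$. The left side of (A.6) at $u_l$ is therefore a polynomial $\pi_l(\lambda,\vartheta_l)$ of degree at most two in $\vartheta_l$, with coefficients smooth in $\lambda$.

For each $\lambda$, at least $2\nu+1$ of these polynomials are nonzero:

- If $A\ne0$, some monomial $\mu_i\mu_{ju}$ has the nonzero coefficient $-A_{ij}$ for every $l$.
- If $A=0$ and $B\ne0$, some monomial $\mu_u\mu_{iu}$ has the nonzero coefficient $\sum_jB_{ij}s_j$ at $2\nu+1$ or more of the points $u_l$.
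- If $A=B=0$, some monomial $\mu_u\mu_i$ has the nonzero coefficient $\alpha_i$ for every $l$.

Fix $\lambda_0$ and $2\nu+1$ such values of $l$. On a compact neighbourhood of $\lambda_0$ in the parameter set, these polynomials have coefficient norms bounded away from zero. They are also Lipschitz in $\lambda$ there, uniformly in $\vartheta$. Cover the neighbourhood by an $\epsilon$-net with $O(\epsilon^{-\nu})$ points. If the polynomials all vanish at some $\lambda$, they are all $O(\epsilon)$ at a point of the net. By independence and (A.5), this event has probability $O(\epsilon^{-\nu}\epsilon^{\nu+1/2})$.

Letting $\epsilon\to0$ shows that a failure in this neighbourhood has probability zero. Countably many such neighbourhoods cover the parameter set, which proves (a).

(b) Multiply a relation $\sum_j\alpha_js_j+\sum_{i,j}A_{ij}\partial_is_j=0$ by $G_u^2$. It becomes

$$-\sum_j\alpha_jG_uG_j+\sum_{i,j}A_{ij}(G_jG_{iu}-G_uG_{ij})=0.$$

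Let $\nu$ now be the dimension of $(x,\alpha,A)$. Use the same perturbations, with $q$ in place of $r$, at any $2\nu+1$ distinct points $u_l$. If $A\ne0$, some monomial $G_jG_{iu}$ has a nonzero coefficient. Otherwise some monomial $G_uG_j$ does. The covering argument applies unchanged. ∎

## Appendix B. Proofs for Section 3

**Proof of Proposition 3.1.** Throughout, spans of functions refer to the window $\{\omega>0\}$.

*Case I.* By (2.5),

$$Q\xi=Q\tau=\mu_u\sum_ja_j\,Q\nabla r_j.$$

The vectors $Q\nabla r_j$ are linearly independent by the rank condition. Hence the components of $Q\xi$ span the $\ell$-dimensional space $\mu_u\operatorname{span}\{a_j\}$. Modulo this space, the calculation in Lemma A.3 shows that the derivative of $Q\xi$ along $v$ equals

$$\mu_u\sum_j\Big\{\sum_i(J_rv)_i\,\partial_ja_i\Big\}Q\nabla r_j.$$

So $v'R=0$ on the window if and only if $\sum_i(J_rv)_i\partial_ja_i\in\operatorname{span}\{a_1,\dots,a_\ell\}$ for every $j$. Condition (I) says precisely that this forces $J_rv=0$.

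Thus $\Pi_0:=\Pi[\langle RR'\rangle]$ projects onto $\mathcal V^\perp$, which has dimension $\ell$ and contains $\tau$. Since $\nabla p\notin\mathcal V^\perp$, the matrix $Q\Pi_0$ has kernel $\mathcal V$. Therefore

$$(Q\Pi_0)^+Q\xi=(Q\Pi_0)^+Q\Pi_0\tau=\Pi_0\tau=\tau.$$

All the ranks involved equal $1$ or $\ell$.

*Case II.* The $a_i$ and $s_j$ are jointly linearly independent. So $\Pi_1$ projects onto the column space $\mathcal E$ of $J'$, which has dimension $\ell+k$.

Taking residuals removes the terms of $M$ that contain derivatives of $J$. Hence the rows and columns of $R$ lie in $\mathcal E$. It follows that $\Lambda$ is the orthogonal projector onto

$$\mathcal K:=\Big\{A:\ A=\Pi_1A\Pi_1,\ \ \sum_{\alpha,\beta}A_{\alpha\beta}M_{\alpha\beta}\in\mathcal L(x)\Big\}.$$

Extend (A.4) linearly from $vw'$ to general matrices $A$. Assumption 2.2 then gives $J_rAJ'=0$ for $A\in\mathcal K$. Since $A=A\Pi_1$, this means $J_rA=0$. So the columns of every $A\in\mathcal K$ lie in $\mathcal V\cap\mathcal E$.

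Conversely, $vw'\in\mathcal K$ whenever $v\in\mathcal V\cap\mathcal E$ and $w\in\mathcal W\cap\mathcal E$. The latter space has dimension $\ell\ge1$. For an orthonormal basis $\{A_b\}$ of $\mathcal K$, we have $\Gamma=\sum_bA_bA_b'$. Therefore $\Pi_2$ projects onto $\mathcal V\cap\mathcal E$, which has dimension $k$.

Next, $w\in\ker\Pi_3$ if and only if $w'\nabla p=0$ and $v'Mw\in\mathcal L(x)$ for all $v\in\mathcal V\cap\mathcal E$. The matrix $J_q$ maps $\mathcal V\cap\mathcal E$ onto $\mathbb R^k$. By (A.4) and Assumption 2.2, the second requirement is that $\sum_j(J_qw)_j\partial_is_j\in\operatorname{span}\{s_1,\dots,s_k\}$ for all $i$. Condition (II) then gives $\ker\Pi_3=\mathcal W$.

A vector in $\mathcal W^\perp\subset\mathcal E$ that is orthogonal to $\mathcal V\cap\mathcal E$ is orthogonal to $\mathcal V+\mathcal W=\mathbb R^d$. Hence $\Pi_2\Pi_3$ has kernel $\mathcal W$, and $(\Pi_2\Pi_3)^+\Pi_2\Pi_3=\Pi_3$. By (2.5), $\Pi_2\tau=0$ and $\xi-\tau\in\mathcal W^\perp$. Consequently,

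$$(\Pi_2\Pi_3)^+\Pi_2\xi=(\Pi_2\Pi_3)^+\Pi_2\Pi_3(\xi-\tau)=\xi-\tau.$$

This proves $\tau=P\xi$. By (A.4), the matrix $\langle\operatorname{vec}R\,(\operatorname{vec}R)'\rangle$ has rank $\ell^2+\ell k+\dim\mathcal S-k$. All the other ranks equal $\ell+k$ or $k$, so all are constant on $K$. ∎

**Proof of Proposition 3.2.** Let $\|\cdot\|_j$ be the $C^j$ norm on $K\times I$.

*Step 1: kernel rates.* The mean of $\hat\gamma$ is the convolution of $\gamma_0$ with the product kernel. Its bias is therefore $O(h^N)$ in each of these norms. A derivative of $\hat\gamma_i$ of order $j$ is bounded by $Ch^{-d-j}$ and vanishes unless $\|X_i-x\|\le Ch$. Its variance is thus $O(h^{-d-2j})$. Apply Bernstein's inequality on a grid of polynomial size, and use the bound on derivatives of order $j+1$ between grid points. This gives

$$\|\hat\gamma-\gamma_0\|_j=O_p\Big(h^N+\sqrt{\log n/(nh^{d+2j})}\Big).$$

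By Assumption 3.2(iii),

$$\|\hat\gamma-\gamma_0\|_2=o_p(n^{-1/4}),\qquad\|\hat\gamma-\gamma_0\|_4=o_p(1). \tag{B.1}$$

*Step 2: ranks.* First define $P$ and $\Theta$ near $\gamma_0$ by retaining the population number of singular values in each operation. By Proposition 3.1 and compactness, the nonzero population singular values are bounded away from zero on $K$. The spectral projector for an isolated group of eigenvalues is a smooth function of a symmetric matrix. So each truncated inverse and projector is smooth near its population argument.

Also, $f$ and $F_y$ are bounded away from zero on $K\times I$. Every matrix in the construction is therefore estimated with uniform error $O(\|\hat\gamma-\gamma_0\|_2)=o_p(n^{-1/4})$. By Weyl's inequality and induction over the finitely many operations, the threshold $n^{-1/4}$ retains the population number of singular values at every $x\in K$, with probability tending to one. We may thus work with the fixed-rank definition. The rate for $\hat\tau$ follows.

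*Step 3: linearization.* Let $\gamma^{(2)}$ collect the derivatives of $\gamma$ up to order two. The functional has the form

$$\Theta(\gamma)=\int_K\Psi\Big(\int\omega(y)\,g_1(\gamma^{(2)}(x,y))\,dy\Big)\Big\{\int\phi(x,y)\,g_2(\gamma^{(2)}(x,y))\,dy\Big\}\,dx.$$

Here $g_2$ gives $-f\nabla_xF$. The function $g_1$ collects $\nabla p$ and the pairwise products among the components of $\xi$ and their $x$-derivatives, with $Q\xi$ in place of $\xi$ in Case I. The function $\Psi$ carries out the matrix operations. By Step 2, all three functions are smooth near the compact ranges of their population arguments. Taylor's theorem gives

$$\Theta(\hat\gamma)-\Theta(\gamma_0)=\dot\Theta_{\gamma_0}[\hat\gamma-\gamma_0]+O(\|\hat\gamma-\gamma_0\|_2^2).$$

For smooth $\gamma$ near $\gamma_0$, the derivative has the form $\dot\Theta_\gamma[\delta]=\sum_{|\alpha|\le2}\iint C_{\alpha,\gamma}\,\partial^\alpha\delta$. Each coefficient $C_{\alpha,\gamma}$ is smooth. It has compact support in the interior of $K\times I$, because of the factors $\phi$ and $\omega$. Integration by parts therefore produces no boundary terms:

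$$\dot\Theta_\gamma[\delta]=\iint C_\gamma(x,y)\,\delta(x,y)\,dy\,dx,\qquad C_\gamma:=\sum_{|\alpha|\le2}(-1)^{|\alpha|}\partial^\alpha C_{\alpha,\gamma}. \tag{B.2}$$

The matrix $C_\gamma$ involves at most four derivatives of $\gamma$, and $\|C_\gamma-C_{\gamma_0}\|_0\to0$ as $\|\gamma-\gamma_0\|_4\to0$.

*Step 4: limit distribution.* Extend $C_{\gamma_0}$ by zero, and define

$$\psi_i:=\int C_{\gamma_0}(X_i,y)\,W_i(y)\,dy. \tag{B.3}$$

These vectors are bounded and i.i.d. Since $\gamma_0(x,y)=f(x)E[W_i(y)\mid X_i=x]$, we have $E\psi_i=\dot\Theta_{\gamma_0}[\gamma_0]$.

By Fubini's theorem, $\dot\Theta_{\gamma_0}[\hat\gamma_i]$ equals (B.3) with $C_{\gamma_0}$ replaced by its kernel smoothing. It therefore equals $\psi_i+O(h^N)$, uniformly in $i$. Hence

$$\hat\theta-\theta_0=\frac1n\sum_i(\psi_i-E\psi_i)+O(h^N)+O(\|\hat\gamma-\gamma_0\|_2^2).$$

Both remainders are $o_p(n^{-1/2})$, by Assumption 3.2(iii) and (B.1). The central limit theorem gives the stated limit.

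Finally, $\hat\psi_i=\iint C_{\hat\gamma}\,\hat\gamma_i$, and the $L^1(K\times I)$ norms of the $\hat\gamma_i$ are uniformly bounded. By (B.1) and (B.2), $\max_i\|\hat\psi_i-\psi_i\|=o_p(1)$. The law of large numbers then gives $\hat\Sigma\to_p\Sigma$. ∎
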